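# Minimax Parameter Recovery for Spatio-temporal Categorical Point Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spatio-temporal categorical point processes describe how events at $K$ locations influence one another over $d$ time steps. The known guarantees for their parameters involve condition numbers of the random design and have no matching lower bounds. We determine the minimax $\ell_p$ error for every $p\in[1,\infty]$, with its exact dependence on $K$, $d$, the sample size $N$ and the lower bound $\rho$ on the state probabilities, once $\rho N\ge CKd\ln^4N$. A debiased maximum likelihood estimate attains this rate. We also sharpen the known bound for the maximum likelihood estimate itself, and show that in the binary model this estimate is polynomially suboptimal for every $p>1$.

**Keywords:** spatio-temporal point process; minimax rate; maximum likelihood; debiasing.

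## 1. Introduction

Abrupt changes in solar radiation, called ramping events, spread between locations with a delay. Zhang, Xu, Sun, Qiu and Xie (2021) model them by the categorical point process of Juditsky et al. (2020), in which event probabilities are affine functions of the recent history. Their main theorem bounds the $\ell_p$ error of the maximum likelihood estimate (MLE). The fitted coefficients are read as birthrates and influences, so it matters how accurately they can be recovered.

There are three difficulties. (i) The process generates its own regressors, and the condition numbers in the bound are not controlled in advance. (ii) Events may be rare, and the process may need about $d/\rho$ steps to forget its past. (iii) Constraints and feedback bias the estimates, and small biases accumulate over many coefficients.

This paper makes two contributions. First, we find the minimax rate in every $\ell_p$ norm and attain it with one computationally efficient estimate. For $p=2$ and $p=\infty$ the rates, before truncation at the diameter of the parameter set, are
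$$K\sqrt{\frac{d}{\rho N}}\qquad\text{and}\qquad\sqrt{\frac{Kd\ln K}{\rho N}}.$$
No sparsity, eigenvalue condition or stationary start is assumed. The main step is to show that the design matrix concentrates after about $Kd/\rho$ observations.

Second, we strengthen the theorem of Zhang et al. for the MLE itself. Both $1/\rho$ and the $\ell_1$ condition number move inside a logarithm. In the binary model the new bound is sharp in the worst case up to a logarithmic factor, so no analysis of the MLE can reach the minimax rate when $p>1$.

Section 2 gives the model and the estimates. Section 3 states the guarantees, Section 4 compares them, and Section 5 concludes. All proofs are in Appendix A.

### 1.1. Motivation with two examples

Suppose that many locations are independently active with probability $1-\rho$. The average of their last $d$ states is then nearly constant, with variance of order $\rho/(Kd)$. Raising the birthrate of another location is almost the same as raising all its interactions with these locations slightly. This example determines the rate for $p\ge2$.

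Next, suppose that one location drives $g$ others. The average of the followers at lag one is nearly an affine function of the driver at lag two, with residual variance of order $\rho/g$. Direct and indirect influence become hard to separate. This needs $d\ge2$, and it makes the rates for $d=1$ and $d\ge2$ differ when $1<p<2$.

### 1.2. Related work

The closest results are the bounds of Juditsky et al. (2020) for least squares and of Zhang et al. (2021) for the MLE. Juditsky et al. (2023) extend this form of bound to monotone links and refine the deviation term. Both papers of Juditsky et al. point out the difficulty of bounding the condition numbers in advance and leave it aside. We know of no earlier minimax result for this parameter set that tracks $K$, $d$ and $\rho$.

The model is a multivariate mixture transition distribution (Raftery, 1985), whose convex formulation is due to Tank, Fox and Shojaie (2017). Xie et al. (2020) prove consistency of the MLE for binary models with memory one. Hall, Raskutti and Willett (2016) and Ost and Reynaud-Bouret (2018) study sparse estimation in related models. The latter control Gram matrices through a backward construction of the process, as we do. Our additional ingredient is a variance comparison that holds from every initial history (Lemma A.1).

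Debiasing with predictable weights comes from Deshpande et al. (2017), and was developed by Deshpande, Javanmard and Mehrabi (2019) and Khamaru et al. (2021). Our weights amount to processing blocks in reverse time, an idea used for linear systems by Jain et al. (2021). The rates for $p<2$ build on the theory of $\ell_1$ balls of Donoho and Johnstone (1994). Chatterjee (2014), Pathak and Ma (2024) and Aolaritei et al. (2025) show that constrained or penalized least squares can be suboptimal in Gaussian models.

## 2. Model and Estimation

We observe states $\omega_{tk}\in\{0,\dots,M\}$ for $1\le k\le K$ and $-d<t\le N$, with $N\ge12$. The initial history, at times $t\le0$, is arbitrary. Let $\mathcal F_t$ be the history up to time $t$. As in Zhang et al., the locations are conditionally independent given $\mathcal F_{t-1}$, and
$$\mathbb P[\omega_{tk}=i\mid\mathcal F_{t-1}]=\beta_k(i)+\sum_{s=1}^d\sum_{\ell=1}^K\beta^s_{k\ell}(i,\omega_{(t-s)\ell}),\qquad1\le i\le M.\tag{1}$$
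State $0$ receives the remaining probability. The $\beta_k(i)$ are the *birthrates* and the $\beta^s_{k\ell}(i,q)$ are the *interactions*. For identifiability we set $\beta^s_{k\ell}(i,0)=0$, since these terms can be absorbed into the birthrates.

Let $\mathcal X_\rho$ be the polytope of parameters for which all $M+1$ probabilities are at least $\rho$, at every location and for every history. We assume $\beta\in\mathcal X_\rho$ with $\rho>0$, and write
$$m=Kd,\qquad n=\rho N,\qquad D=1+Mm,\qquad\kappa=KMD.$$

Let $x_t\in\{0,1\}^D$ consist of a constant $1$, indexed by $0$, and the indicators $\mathbf 1\{\omega_{(t-s)\ell}=q\}$ with $q\ge1$, indexed by $(s,\ell,q)$. Then (1) equals $x_t^\top\beta_{ki}$, and $\beta\in\mathbb R^\kappa$ stacks the vectors $\beta_{ki}$. Put
$$y_{tki}=\mathbf 1\{\omega_{tk}=i\},\qquad\xi_{tki}=y_{tki}-x_t^\top\beta_{ki}.$$
Since (1) lies in $[0,1]$ for every history,
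$$\sum_{s,\ell}\max_q|\beta^s_{k\ell}(i,q)|\le1.\tag{2}$$
Hence $\beta_{ki}$ belongs to $\mathcal P=[0,1]\times\{b\in\mathbb R^{Mm}:\|b\|_1\le M\}$.

Positive constants $c,C,C_0,\dots$, including those implicit in $\asymp$, depend only on $M$. For matrices, $\|\cdot\|$ is the operator norm, and $\|v\|_H^2=v^\top Hv$.

### 2.1. Model estimation

*Maximum likelihood.* The estimate $\hat\beta^{\rm MLE}$ maximizes the likelihood over $\mathcal X_\rho$, given the initial history. This convex problem separates over locations.

*Debiased estimate.* Let $J=\lceil\ln N\rceil$, and let $I_0$ be the set of times in $(N/4,N/2]$. Let $I_1,\dots,I_J$ be the consecutive intervals that follow it, with
$$|I_j|=\Big\lfloor\frac N4\Big(2^{-j}+\frac1J\Big)\Big\rfloor .$$
Their total length is at most $N/2$. For an interval $I$ put $G_I=|I|^{-1}\sum_{t\in I}x_tx_t^\top$, and let $H=G_{I_0}$. Define
$$R_0=\mathrm{Id},\qquad R_j=R_{j-1}(\mathrm{Id}-H^{-1}G_{I_j}),\qquad w_t=\frac{R_{j-1}H^{-1}x_t}{|I_j|}\quad(t\in I_j,\ j\ge1).$$
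Set $w_t=0$ at all other times, and at all times if $H$ is singular. With the pilot $\tilde\beta=\hat\beta^{\rm MLE}$, let
$$\check\beta_{ki}=\tilde\beta_{ki}+\sum_tw_t\,(y_{tki}-x_t^\top\tilde\beta_{ki}).\tag{3}$$
Finally, $\hat\beta^{\rm DB}_{ki}$ is the Euclidean projection of $\check\beta_{ki}$ onto $\mathcal P$.

**Remark 1 (Computational complexity).** The same weights serve every $(k,i)$, so the correction costs $O(ND^2+JD^3)$ operations. It uses neither $p$ nor $\rho$. The proofs apply to any pilot in $\mathcal X_0$, so $\rho$ need not be known.

## 3. Theory

We first recall the known guarantee. For a positive semidefinite matrix $A$, let $\theta_p[A]=\min\{v^\top Av:\|v\|_p=1\}$. Put $G=N^{-1}\sum_{t=1}^Nx_tx_t^\top$. The full design matrix is $A=\mathrm{Id}_{KM}\otimes G$, so $\theta_p[A]=(KM)^{-(2/p-1)_+}\theta_p[G]$. In terms of $G$, Theorem 3.2 of Zhang et al. reads as follows.

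**Theorem 3.1 (Zhang et al., 2021).** *For $\epsilon\in(0,1)$ and $p\in[1,\infty]$, with probability at least $1-\epsilon$,*
$$\|\hat\beta^{\rm MLE}-\beta\|_p\le\frac{(1-\rho)^2}{\rho}(KM)^{\max(1/p,1/2)}\sqrt{\frac{2\ln(2\kappa/\epsilon)}{N\theta_p[G]\,\theta_1[G]}}.$$

Our first result concerns the same estimate under the same assumptions.

**Theorem 3.2 (Sharper bound for the MLE).** *Let $\nu=MD$ and $\epsilon\in(0,1)$. With probability at least $1-\epsilon$, for all $p\in[1,\infty]$,*
$$\|\hat\beta^{\rm MLE}-\beta\|_p\le(KM)^{1/p}\sqrt{\frac{130\,\nu\ln\big(200\nu/(\rho\,\theta_1[G])\big)+64\ln(K/\epsilon)}{N\theta_p[G]}}.$$

Both bounds are read as infinite when $G$ is singular. Averaging $v^\top Gv$ over sign vectors gives $\theta_1[G]\le1/D$. Hence, for every data set with $G$ nonsingular, the new bound is at most
$$C\rho\sqrt{\ln(1/\rho)}\;K^{-(1/2-1/p)_+}$$
times the old one.

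Next we control the design. The process has a stationary version, constructed in Appendix A.2. Let $\Sigma$ be the stationary expectation of $x_tx_t^\top$.

**Theorem 3.3 (Design matrix).**

*(a) We have $e^\top\Sigma^{-1}e\le C(m/\rho)\|e\|_\infty^2$ for every vector $e$. Consequently $\operatorname{tr}\Sigma^{-1}\le Cm/\rho$, and $\theta_p[\Sigma]\ge c\rho/m$ for every $p$. For an interaction coordinate $j=(s,\ell,q)$,*
$$(\Sigma^{-1})_{jj}\le\frac{M+1}\rho\Big(1+\sum_{u<s}\sum_{k,i}\beta^u_{k\ell}(i,q)^2\Big).\tag{4}$$

*(b) Let $\epsilon\in(0,1)$, and let $I\subset(N/4,N]$ be an interval with $\rho|I|\ge C_0m\ln^3(N/\epsilon)$. From every initial history, with probability at least $1-\epsilon$,*
$$\tfrac89\Sigma\preceq G_I\preceq\tfrac{10}9\Sigma.\tag{5}$$

Let $\mathcal E$ be the observable event that $H$ is nonsingular and $\frac34H\preceq G_{I_j}\preceq\frac54H$ for $1\le j\le J$.

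**Theorem 3.4 (Linear forms of the debiased estimate).** *For every $k,i$, every $e\in\mathbb R^D$ and every $\epsilon\in(0,1)$,*
$$\mathbb P\Big[\mathcal E\ \text{and}\ |e^\top(\check\beta_{ki}-\beta_{ki})|>3\|e\|_{H^{-1}}\sqrt{\ln(2/\epsilon)/N}\Big]\le\epsilon.$$
*If $n\ge C_1m\ln^4N$, there is an event $\mathcal G\subset\mathcal E$ of probability at least $1-1/N$ on which $H^{-1}\preceq\frac98\Sigma^{-1}$.*

We now state the main result. Let $\mathcal R_p(\hat\beta)$ be the supremum of $\mathbb E\|\hat\beta-\beta\|_p$ over $\beta\in\mathcal X_\rho$ and over initial histories. Put $h=1$ if $d=1$, and $h=K$ if $d\ge2$. Define
$$\psi=\sqrt{\frac hn\ln\Big(1+\frac{m^2}{hn}\Big)},$$
$$r_p=\begin{cases}\min\Big\{1,\ \sqrt{m/n}+\min\big(m^{1/p}n^{-1/2},\ \psi^{1-1/p}\big)\Big\},&1\le p<2,\\[2mm]\min\Big\{1,\ \sqrt{m\min(p,\ln(eK))/n}\Big\},&2\le p\le\infty.\end{cases}$$

**Theorem 3.5 (Minimax $\ell_p$ error).** *Let $p\in[1,\infty]$.*

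*(a) If $n\ge C_1m\ln^4N$, then $\mathcal R_p(\hat\beta^{\rm DB})\le CK^{1/p}r_p$.*

*(b) If $K\ge3$ and $\rho\le1/(8M)$, then for every $N$ and every estimate, $\mathcal R_p(\hat\beta)\ge cK^{1/p}r_p$.*

**Remark 2 (Range of sample sizes).** The error of $\hat\beta^{\rm DB}$ never exceeds $CK^{1/p}$, so the bounds also match when $n\le m$. In the remaining window $m<n<C_1m\ln^4N$, they match only up to a factor $C\ln^2N$.

The last result identifies the worst-case error of the MLE.

**Theorem 3.6 (Worst case of the MLE).** *Let $p\in[1,\infty]$.*

*(a) If $n\ge Cm\ln^3(N/\epsilon)$, then with probability at least $1-2\epsilon$,*
$$\|\hat\beta^{\rm MLE}-\beta\|_p\le CK^{1/p}\sqrt{\frac{m^2\ln(m/\rho)+m\ln(1/\epsilon)}n}.$$

*(b) If $M=1$, $K\ge3$ and $\rho\le1/8$, then*
$$\liminf_{N\to\infty}\sqrt{\rho N}\,\mathcal R_p(\hat\beta^{\rm MLE})\ge cK^{1/p}m.$$

## 4. Comparison of the guarantees

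The first design in Appendix A.6 has $\theta_p[\Sigma]\le C\rho/m$. By Theorem 3.3, $\rho/m$ is therefore the worst-case order of every $\theta_p[\Sigma]$. Table 1 compares the resulting bounds as $N\to\infty$.

**Table 1.** Worst-case error multiplied by $\sqrt N$, for $M=1$. Logarithms are omitted in the first three rows.

| | $p=1$ | $p=2$ | $p=\infty$ |
|---|---|---|---|
| Least squares bound (Juditsky et al., 2020) | $K^2d/\rho$ | $K^{3/2}d/\rho$ | $K^{3/2}d/\rho$ |
| MLE bound (Zhang et al., 2021) | $K^2d/\rho^2$ | $K^{3/2}d/\rho^2$ | $K^{3/2}d/\rho^2$ |
| MLE (Theorem 3.6) | $K^2d/\sqrt\rho$ | $K^{3/2}d/\sqrt\rho$ | $Kd/\sqrt\rho$ |
| Minimax (Theorem 3.5) | $K^2d/\sqrt\rho$ | $K\sqrt{d/\rho}$ | $\sqrt{Kd\ln K/\rho}$ |

Individual interactions can be much easier to recover than the table suggests. By (4) and Theorem 3.4, each lag-one interaction has error of order $1/\sqrt{\rho N}$ on $\mathcal G$, with no factor of $K$ or $d$. The same holds at every lag for a source whose squared outgoing interactions have a bounded sum.

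## 5. Conclusion and future works

We have found the minimax $\ell_p$ error for the spatio-temporal categorical point process and a correction of the MLE that attains it. The correction gains a factor $\sqrt{Kd}$ in the worst-case Euclidean error.

Three questions remain: the exact rate in the window of Remark 2, the dependence on a growing number of states, and the logarithmic gap in Theorem 3.6. It would also be useful to relax the conditional independence between locations.

## Appendix A. Proof

### A.1. Proof of Theorem 3.2

We combine the usual Hellinger exponential inequality with a localized form of the shrinking argument of Blum and Kalai (1999). Lee, Yun and Jun (2024) use that argument for likelihood ratios.

Fix a location $k$, and let $\delta=\epsilon/K$. Write its feasible parameters as $\beta_{ki}+u_i$, where $u=(u_1,\dots,u_M)$ ranges over a convex set $\Theta\subset\mathbb R^\nu$ containing $0$. Let $\mathcal L(u)$ be the log-likelihood ratio against $u=0$. It is concave, and its maximizer $\hat u$ has $\mathcal L(\hat u)\ge0$. Put
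$$Q(u)=\sum_iu_i^\top Gu_i,\qquad|u|^2=\sum_i\|u_i\|_1^2.$$
Then $\theta_1[G]\,|u|^2\le Q(u)\le|u|^2$.

Let $\pi_u$ be the conditional law of $\omega_{tk}$ under $u$. Since $(\sqrt a-\sqrt b)^2\ge(a-b)^2/4$ on $[0,1]$,
$$\sum_{i=0}^M\sqrt{\pi_u(i)\pi_0(i)}\le\exp\Big(-\frac18\sum_{i=1}^M(x_t^\top u_i)^2\Big).$$
Also,
$$\sum_{i=0}^M\frac{\pi_0(i)^2}{\pi_u(i)}=1+\sum_{i=0}^M\frac{(\pi_0(i)-\pi_u(i))^2}{\pi_u(i)}\le1+\frac{(M+1)|u|^2}\rho.$$
Iterated conditioning gives
$$\mathbb Ee^{\mathcal L(u)/2+NQ(u)/8}\le1,\qquad\mathbb Ee^{-\mathcal L(u)}\le e^{(M+1)N|u|^2/\rho}.$$

For $j\ge0$, let $\mu_j$ be uniform on $\Theta_j=\{u\in\Theta:|u|^2\le4^j\rho/N\}$, and let $a_j=\ln(2^{j+2}/\delta)$. By the inequalities of Markov and Jensen, with probability at least $1-\delta$ we have, for all $j$,
$$\int e^{\mathcal L/2+NQ/8}\,d\mu_j\le e^{a_j},\qquad-\int\mathcal L\,d\mu_j\le(M+1)4^j+a_j.\tag{6}$$

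Work on this event. Let $y=NQ(\hat u)$, and let $j$ be the least index with $\hat u\in\Theta_j$. If $j=0$, then $y\le1$.

Otherwise put $\alpha=4^{-j}\le1/4$. The map $u\mapsto u'=(1-\alpha)\hat u+\alpha u$ sends $\Theta_j$ onto a subset of relative volume at least $\alpha^\nu$. It satisfies
$$\mathcal L(u')\ge\alpha\mathcal L(u),\qquad NQ(u')\ge\tfrac12(1-\alpha)^2y-\alpha^2NQ(u)\ge\tfrac9{32}y-1.$$
Restrict the first integral in (6) to this subset. Jensen's inequality and the second bound in (6) give
$$\tfrac9{256}\,y\le\tfrac98a_j+\nu\ln4^j+\tfrac{M+1}2+\tfrac18.$$
Since $j\ge1$ and $\nu\ge M+1\ge2$, it follows that $y\le65\nu\ln4^j+32\ln(1/\delta)$.

Minimality of $j$ gives $4^j\le4y/(\rho\theta_1[G])$. Using $\ln y\le y/(130\nu)+\ln(130\nu/e)$, we obtain
$$y\le130\nu\ln\frac{200\nu}{\rho\theta_1[G]}+64\ln\frac1\delta.$$
This also covers $j=0$. Finally, $\|\hat u_i\|_p^2\le y/(N\theta_p[G])$. A union bound over $k$ finishes the proof. ∎

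### A.2. Backward construction and a variance comparison

Extend the coefficients to $i=0$ so that (1) holds for that state too. Then $\sum_{i=0}^M\beta^s_{k\ell}(i,q)=0$. Define
$$\gamma^s_{k\ell}(i,q)=\beta^s_{k\ell}(i,q)-\min_{q'}\beta^s_{k\ell}(i,q')\ge0,$$
$$\gamma_k(i)=\beta_k(i)+\sum_{s,\ell}\min_{q'}\beta^s_{k\ell}(i,q')\ge\rho.$$
The sum $\pi^s_{k\ell}=\sum_i\gamma^s_{k\ell}(i,q)$ does not depend on $q$, and $\sum_i\gamma_k(i)+\sum_{s,\ell}\pi^s_{k\ell}=1$.

Give each vertex $(t,k)$, $t\in\mathbb Z$, an independent instruction:

- With probability $\gamma_k(i)$, it is a *root* with value $i$.
- With probability $\pi^s_{k\ell}$, it *points* to $(t-s,\ell)$ and takes the value $\varphi(\omega_{(t-s)\ell})$. The random map $\varphi$ is part of the instruction and satisfies $\mathbb P[\varphi(q)=i]=\gamma^s_{k\ell}(i,q)/\pi^s_{k\ell}$.

Following the pointers from a vertex gives its *lineage*. Each step ends in a root with probability at least $2\rho$. Thus all lineages are almost surely finite, and the instructions define a stationary version of (1). Imposing a history at times $t\le0$ gives the process started from that history.

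Let $V_t=\mathbb E[\xi_t\xi_t^\top\mid\mathcal F_{t-1}]$, and let $\bar V$ be its stationary mean. These matrices are block diagonal over locations. If $f(0)=0$, the conditional variance of $f(\omega_{tk})$ is at least
$$\rho\min_a\sum_{i=0}^M(f(i)-a)^2\ge\frac{\rho\|f\|_2^2}{M+1}.$$
Hence
$$\bar V\succeq\frac\rho{M+1}\,\mathrm{Id}.\tag{7}$$

At a single time, $V_t$ can exceed $\bar V$ by a factor of order $1/\rho$. The next lemma removes this factor after averaging.

**Lemma A.1.** *Let $\tau=\lceil d/\rho\rceil$. From every initial history, $\sum_{t=1}^\tau\mathbb EV_t\preceq42\,\tau\bar V$.*

*Proof.* Fix a location $k$ and a function $f$ on the states. In the stationary construction, add a duplicate of the vertex $(1,k)$ with an independent instruction. Let $Y,Y'$ be the two values, and put $U=f(Y)-f(Y')$. Let $U_t$ be the same difference when the given history is imposed on the strip of times $(1-t-d,\,1-t]$.

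Then $\frac12\mathbb EU^2$ is the stationary mean of $\operatorname{Var}(f(\omega_{tk})\mid\mathcal F_{t-1})$, and $\frac12\mathbb EU_t^2$ is its mean from the given history. It suffices to prove $\sum_{t\le\tau}\mathbb EU_t^2\le42\tau\,\mathbb EU^2$.

For a vertex $a$ at a time $\le0$, let $U^a(q)$ be the value of $U$ after making $a$ a root with value $q$. Let $\iota_a=\max_qU^a(q)-\min_qU^a(q)$ be its oscillation. Let $E_a$ be the event that $a$ lies on one of the two lineages. Neither $E_a$ nor $U^a(\cdot)$ depends on the instruction at $a$, and $\iota_a=0$ outside $E_a$. The two lineages contain at most two roots, so
$$2\,\mathbb EU^2\ge\sum_a\mathbb E\big[U^2;\,E_a,\ a\text{ is a root}\big]\ge\rho\sum_a\mathbb E\Big[\sum_qU^a(q)^2;\,E_a\Big]\ge\frac\rho2\sum_a\mathbb E\iota_a^2.\tag{8}$$

Each lineage either ends before reaching the strip or enters it at a first vertex. If there is no entry vertex, then $U_t=U$. If there is exactly one, say $a$, then $|U_t-U|\le\iota_a$.

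Suppose there are two, $a$ and $a'$, with $a'$ not earlier than $a$. Then $U=g(\omega_a)+g'(\omega_{a'})$, where $g,g'$ are determined by the instructions after the strip. The value $U_t$ is obtained by changing the two arguments. Forcing the value at $a'$ does not affect $\omega_a$, so the oscillation of $g'$ is $\iota_{a'}$. Forcing the value at $a$ shows that the oscillation of $g$ is at most $\iota_a+\iota_{a'}$. Thus $|U_t-U|\le\iota_a+2\iota_{a'}$.

In every case, $(U_t-U)^2$ is at most five times the sum of $\iota_a^2$ over the strip. A vertex belongs to at most $d$ strips, so (8) gives
$$\sum_t\mathbb E(U_t-U)^2\le20(d/\rho)\,\mathbb EU^2.$$
Now use $U_t^2\le2U^2+2(U_t-U)^2$. ∎

### A.3. Proof of Theorem 3.3

Write (1) as $y_t=b+\sum_{s=1}^dB_sy_{t-s}+\xi_t$, so that $x_t=(1,\tilde x_t)$ with $\tilde x_t=(y_{t-1},\dots,y_{t-d})$.

**(a)** Let $\mu$ and $\Gamma$ be the stationary mean and covariance of $\tilde x_t$. Define a unit triangular matrix $T$ blockwise by
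$$(Tv)_s=v_s-\sum_{u=1}^{d-s}B_uv_{s+u}.$$
Then $T\tilde x_t$ equals $(\xi_{t-1},\dots,\xi_{t-d})$ plus an $\mathcal F_{t-d-1}$-measurable vector. Orthogonality of martingale differences and (7) give $T\Gamma T^\top\succeq\frac\rho{M+1}\mathrm{Id}$. For $e=(e_0,\tilde e)$, therefore,
$$e^\top\Sigma^{-1}e=e_0^2+\|\tilde e-e_0\mu\|_{\Gamma^{-1}}^2\le e_0^2+\frac{M+1}\rho\|T(\tilde e-e_0\mu)\|_2^2.$$

Taking a coordinate vector gives (4). By (2), each of the $Mm$ rows of $T$ has $\ell_1$ norm at most $M+1$, which gives the first claim. Averaging over sign vectors bounds the trace. Finally,
$$\theta_p[\Sigma]\ge\theta_1[\Sigma]=\Big(\max_{\|e\|_\infty\le1}e^\top\Sigma^{-1}e\Big)^{-1}.$$

**(b)** We use the matrix Freedman inequality (Tropp, 2011, Corollary 1.3) in the following form. Let $Y_u$ be $d_1\times d_2$ martingale differences with $\|Y_u\|\le b_0$. Let $\mathcal V$ be the larger of $\|\sum_u\mathbb E_{u-1}Y_uY_u^\top\|$ and $\|\sum_u\mathbb E_{u-1}Y_u^\top Y_u\|$. Then
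$$\mathbb P\Big[\Big\|\sum_uY_u\Big\|>\sqrt{2\sigma^2\lambda}+b_0\lambda,\ \mathcal V\le\sigma^2\Big]\le(d_1+d_2)e^{-\lambda}.\tag{9}$$

Put $\lambda=\lceil5\ln(N/\epsilon)\rceil$, $L=\tau\lambda$ and $z_t=\Sigma^{-1/2}x_t$. If $C_0$ is large, then $L\le N/4$, $D\le N$ and, by (a), $\|z_t\|_2^2\le N$. Steps 1–3 hold from every initial history.

*Step 1: expectations.* Couple the process with its stationary version by using the same instructions. For $t>L$, their vectors $x_t$ differ only if one of $m$ lineages reaches a time $\le0$. This has probability at most $m(1-2\rho)^{\lambda/\rho-1}\le me^{-\lambda}$. Hence
$$\|\mathbb Ez_tz_t^\top-\mathrm{Id}\|\le N^{-3}\qquad(t>L).\tag{10}$$

*Step 2: accumulated variance.* Put $a_t=\operatorname{tr}(\bar V^{-1}V_t)$, which is nonnegative and $\mathcal F_{t-1}$-measurable. Let $S_t=a_t+\dots+a_{t+\tau-1}$. Lemma A.1 and the Markov property give $\mathbb E[S_t\mid\mathcal F_{t-1}]\le B:=42\tau KM$.

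We now use Khasminskii's moment argument. Bound $S_t^r$ by $r!\sum_{u_1\le\dots\le u_r}a_{u_1}\cdots a_{u_r}$, and condition successively from the last index. This gives $\mathbb E[S_t^r\mid\mathcal F_{t-1}]\le r!B^r$, and hence $\mathbb E[e^{S_t/(2B)}\mid\mathcal F_{t-1}]\le2$. Applying this to $2\lambda$ consecutive stretches yields
$$\mathbb P\Big[\sum_{u=1}^{2L}a_u>6B\lambda\Big]\le2^{2\lambda}e^{-3\lambda}\le e^{-\lambda}.\tag{11}$$
Here $6B\lambda=252KML$.

*Step 3: one block.* Iterating the linear recursion gives
$$x_t=\mathbb E[x_t\mid\mathcal F_0]+\sum_{u=1}^{t-1}\Psi_{t-u}\xi_u$$
with deterministic matrices $\Psi_r$. Set $\Psi_r=0$ for $r\le0$. The same expansion for the stationary process shows that $\sum_{r\ge1}\Psi_r\bar V\Psi_r^\top\preceq\Sigma$.

Let $X$ have columns $z_t$, $L<t\le2L$. Then $X=\mathbb EX+\sum_{u=1}^{2L}Y_u$, where $Y_u$ has columns $\Sigma^{-1/2}\Psi_{t-u}\xi_u$. Since $\xi\xi^\top\preceq(\xi^\top\bar V^{-1}\xi)\bar V$, we have
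$$\|Y_u\|^2\le\xi_u^\top\bar V^{-1}\xi_u\le CK/\rho,\qquad\mathbb E\big[\|Y_u\|^2\mid\mathcal F_{u-1}\big]\le a_u.$$
By (10), $\|\mathbb EX\|^2\le\|\mathbb EXX^\top\|\le2L$. Apply (9) and (11), noting that $K\lambda^2/\rho\le KL\lambda$. We obtain
$$\mathbb P\big[\|XX^\top\|>R\big]\le(1+D+L)e^{-\lambda}\le3\epsilon N^{-4},\qquad R:=CKL\lambda.\tag{12}$$

*Step 4: summing blocks.* Divide $I$ into consecutive blocks of length $L$, the last possibly shorter. Let $L_i$ be the length of block $i$, and let $W_i$ be the sum of $z_tz_t^\top$ over it. Put $W_i'=W_i\mathbf 1\{\|W_i\|\le R\}$.

If block $i$ starts at time $t_i+1$, let $\bar W_i=\mathbb E[W_i'\mid\mathcal F_{t_i-L}]$. The Markov property, (10), (12) and $\|W_i\|\le NL_i$ give
$$\|\bar W_i-L_i\,\mathrm{Id}\|\le4L_iN^{-3}.$$

Within each parity class of $i$, the matrices $W_i'-\bar W_i$ are martingale differences of norm at most $R$. Since $(W_i')^2\preceq RW_i'$, they have $\mathcal V\le2R|I|$. By (9) and (12), outside an event of probability $3\epsilon N^{-3}+4De^{-\lambda}\le\epsilon$,
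$$\|\Sigma^{-1/2}G_I\Sigma^{-1/2}-\mathrm{Id}\|\le4N^{-3}+4\sqrt{R\lambda/|I|}+2R\lambda/|I|.$$
Because $R\lambda\le C(m/\rho)\ln^3(N/\epsilon)$, the right side is at most $1/9$ when $C_0$ is large. ∎

### A.4. Proof of Theorem 3.4

We have $\sum_{t\in I_j}w_tx_t^\top=R_{j-1}-R_j$. Thus (3) gives
$$\check\beta_{ki}-\beta_{ki}=R_J(\tilde\beta_{ki}-\beta_{ki})+\sum_tw_t\xi_{tki}.\tag{13}$$
On $\mathcal E$ we have $\|\mathrm{Id}-H^{-1/2}G_{I_j}H^{-1/2}\|\le1/4$, so $\|R_j^\top e\|_{H^{-1}}\le4^{-j}\|e\|_{H^{-1}}$.

Both $x_t^\top\tilde\beta_{ki}$ and $x_t^\top\beta_{ki}$ lie in $[0,1]$, so $\|\tilde\beta_{ki}-\beta_{ki}\|_H\le1$. The first term in (13) therefore contributes at most $\|e\|_{H^{-1}}/N$ to the linear form.

Since $N\ge4J$, we have $|I_j|\ge2^{-j}N/4$. Hence, on $\mathcal E$,
$$\sum_t(e^\top w_t)^2\le\sum_{j=1}^J\frac{5\cdot16^{1-j}}{4|I_j|}\|e\|_{H^{-1}}^2\le v:=\frac{12}N\|e\|_{H^{-1}}^2.$$

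The weights are predictable, and $v$ is known at time $\lfloor N/2\rfloor$. By Hoeffding's lemma, for every real $a$,
$$\exp\Big(a\sum_{u\le t}e^\top w_u\,\xi_{uki}-\frac{a^2}8\sum_{u\le t}(e^\top w_u)^2\Big)$$
is a supermartingale. Conditionally on $\mathcal F_{\lfloor N/2\rfloor}$, the probability that $\mathcal E$ holds and $|\sum_te^\top w_t\xi_{tki}|>z$ is thus at most $2e^{-2z^2/v}$. The first claim follows because
$$\sqrt{6\ln(2/\epsilon)}+N^{-1/2}\le3\sqrt{\ln(2/\epsilon)}.$$

Let $\mathcal G$ be the event that (5) holds for $I_0,\dots,I_J$. It implies $\mathcal E$ and $H^{-1}\preceq\frac98\Sigma^{-1}$. Each interval has length at least $N/(8J)$. Theorem 3.3(b) with $\epsilon=N^{-2}$ gives $\mathbb P[\mathcal G^c]\le1/N$. ∎

### A.5. Proof of Theorem 3.5(a)

The set $\mathcal P$ has $\ell_1$ diameter $2M+1$, so the error is always at most $CK^{1/p}$. This gives the truncation at $1$ in $r_p$. It also shows that $\mathcal G^c$ contributes at most $CK^{1/p}/N\le CK^{1/p}r_p$. All expectations below are restricted to $\mathcal G$.

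Fix $(k,i)$. Put $Z=\check\beta_{ki}-\beta_{ki}$ and $v_j=11(\Sigma^{-1})_{jj}/N$. Theorems 3.3 and 3.4, together with (2), give
$$\mathbb P[\mathcal G,\ |Z_j|>z]\le2e^{-z^2/v_j},\qquad\sum_jv_j\le\frac{Cm}n,\qquad\max_{j\ne0}v_j\le\bar v:=\frac{Ch}n.\tag{14}$$

*Case $p\ge2$.* Let $r=\min(p,2\ln(eK))\ge2$. By (14) and Minkowski's inequality,
$$(\mathbb E\|Z\|_2^r)^{1/r}\le\Big(\sum_j(\mathbb E|Z_j|^r)^{2/r}\Big)^{1/2}\le C\sqrt{rm/n}.$$
Projection onto $\mathcal P$ does not increase the Euclidean error. Therefore
$$\mathbb E\|\hat\beta^{\rm DB}-\beta\|_p\le\Big(\sum_{k,i}\mathbb E\|\hat\beta^{\rm DB}_{ki}-\beta_{ki}\|_2^r\Big)^{1/r}\le CK^{1/r}\sqrt{rm/n}.$$
Since $K^{1/r}\le\sqrt e\,K^{1/p}$, this is the required bound.

*Case $p<2$.* By (14), the birthrate error has $p$th moment at most $(Cm/n)^{p/2}$. Let $\Delta$ be the interaction part of $\hat\beta^{\rm DB}_{ki}-\beta_{ki}$. Then $\|\Delta\|_1\le2M$. For every $a\ge0$, the projection inequality gives
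$$\|\Delta\|_2^2\le\sum_{j\ne0}Z_j\Delta_j\le2Ma+\|\Delta\|_2\Big(\sum_{j\ne0}(|Z_j|-a)_+^2\Big)^{1/2}.$$
Integrating the tail in (14) gives $\mathbb E(|Z_j|-a)_+^2\le2v_je^{-a^2/v_j}$. Hence
$$\mathbb E\|\Delta\|_2^2\le4Ma+C(m/n)e^{-a^2/\bar v}.$$

Put $\zeta=m/\sqrt{hn}$, so that $\psi^2=(h/n)\ln(1+\zeta^2)\le(m/n)^2$. Take $a=0$ if $\zeta\le1$, and $a=\sqrt{\bar v\ln\zeta}$ otherwise. In both cases $\mathbb E\|\Delta\|_2^2\le C\psi$.

Hölder's inequality gives
$$\|\Delta\|_p\le(Mm)^{1/p-1/2}\|\Delta\|_2,\qquad\|\Delta\|_p^p\le\|\Delta\|_1^{2-p}\|\Delta\|_2^{2(p-1)}.$$
By Jensen's inequality,
$$(\mathbb E\|\Delta\|_p^p)^{1/p}\le C\min\big(m^{1/p}n^{-1/2},\ \psi^{1-1/p}\big).$$
Summing $p$th moments over $(k,i)$ finishes the proof. ∎

### A.6. Proof of Theorem 3.5(b)

Choose three disjoint groups of $K_0=\lfloor K/3\rfloor$ locations, and call the third group the *targets*. Targets will influence no location. Unless stated otherwise, every other location is *quiet*: its states are independent over time, and each nonzero state has probability $\rho$.

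Draw the initial history of the non-targets from their stationary law, and start the targets in state $0$. This initial law will be the same under all hypotheses, and averaging over it can only decrease the worst-case risk.

A *design of size $F$ and variance $v$* is a choice of the non-target dynamics together with features $\phi_j=u_j^\top x_t$, $1\le j\le F$, such that:

- the features involve only non-targets, and $|\phi_j|\le1$ for every history;
- $\mathbb E\phi_j\phi_{j'}=0$ for $j\ne j'$, and $\mathbb E\phi_j^2\le v$;
- each $u_j$ has a coordinate of modulus at least $1/2$ at which the other $u_{j'}$ vanish.

Given an array $a\in\mathbb R^{K_0\times F}$, let target $k$ take state $1$ with probability $\frac12+\sum_ja_{kj}\phi_j$, and each state $i\ge2$ with probability $\rho$. Call $a$ *admissible* if each of its rows has $\ell_1$ norm at most $1/4$. The resulting parameter $\beta(a)$ then lies in $\mathcal X_\rho$. Bounding each conditional Kullback–Leibler divergence by the $\chi^2$ divergence, and using the third property, gives
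$$\mathrm{KL}(P_a\|P_0)\le5Nv\|a\|_2^2,\qquad\|\beta(a)-\beta(a')\|_p\ge\tfrac12\|a-a'\|_p,\tag{15}$$
where the norms of arrays are entrywise.

**Lemma A.2.** *Choose $S$ disjoint sets of $Q\ge1$ entries of the array. Consider the arrays that have at most one nonzero entry in each set, equal to $\alpha>0$, and vanish elsewhere. If all of them are admissible and $Nv\alpha^2\le0.03\ln(Q+1)$, then every estimate has $\mathcal R_p\ge cS^{1/p}\alpha$.*

*Proof.* Identify these arrays with words of length $S$ on $Q+1$ letters. A Hamming ball of radius $S/8$ contains at most $2^{0.55S}Q^{S/8}\le(Q+1)^{0.7S}$ words. Greedy selection gives a set $\mathcal W$ containing $0$, with $\ln|\mathcal W|\ge0.3S\ln(Q+1)$ and all distances greater than $S/8$. By (15), the parameters are $\frac12(S/8)^{1/p}\alpha$-separated, and $\mathrm{KL}(P_a\|P_0)\le\frac12\ln|\mathcal W|$.

Birgé's form of Fano's inequality (Massart, 2007, Corollary 2.18) states that disjoint events $E_a$, $a\in\mathcal W$, satisfy
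$$\min_aP_a(E_a)\le\max\Big\{\frac{2e}{2e+1},\ \frac{\max_a\mathrm{KL}(P_a\|P_0)}{\ln|\mathcal W|}\Big\}.$$
Apply it to the events that the estimate is closer to $\beta(a)$ than half the separation. ∎

*Birthrates.* Let each location in the first group independently take state $1$ with probability $1-M\rho$, and every other state with probability $\rho$. The single feature
$$\phi=\frac1{K_0d}\sum_{s=1}^d\ \sum_{\ell\text{ in the first group}}\mathbf 1\{\omega_{(t-s)\ell}=1\}-(1-M\rho)$$
gives a design with $F=1$ and $v\le C\rho/m$.

Take $S=\max(1,\lceil K_0e^{-p}\rceil)$ and $Q=\lfloor K_0/S\rfloor$. Then $S^{1/p}\ge cK^{1/p}$ and $\ln(Q+1)\ge c\min(p,\ln(eK))$. Lemma A.2 gives, for every $p$,
$$\mathcal R_p\ge cK^{1/p}\min\Big\{1,\sqrt{m\min(p,\ln(eK))/n}\Big\}.\tag{16}$$
This proves the claim if $p\ge2$ or $n\le m$.

*Interactions.* For each integer $1\le g\le\min(K_0,h)$, there is a design with $F\asymp m/g$ and $v\le2\rho/g$.

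For $g=1$, use the features $\mathbf 1\{\omega_{(t-s)\ell}=1\}-\rho$ of a quiet first group.

For $g\ge2$ we have $d\ge2$. Choose $\lfloor K_0/g\rfloor$ quiet drivers in the first group, and give each its own $g$ followers in the second. A follower of driver $\ell$ takes state $1$ with probability $\rho+\frac12\mathbf 1\{\omega_{(t-1)\ell}=1\}$, and each state $i\ge2$ with probability $\rho$. For each driver $\ell$ and each $1\le s<d$, use the feature
$$\phi_{\ell s}=\frac1g\sum_{k\text{ follows }\ell}\mathbf 1\{\omega_{(t-s)k}=1\}-\rho-\tfrac12\mathbf 1\{\omega_{(t-s-1)\ell}=1\}.$$
These are averages of disjoint sets of $g$ orthogonal innovations, each of variance at most $3\rho/2$. The coordinate $(s+1,\ell,1)$ verifies the third property.

Now let $p<2$ and $n>m$. In each row of the array choose $b\le F$ disjoint sets of size $Q=\lfloor F/b\rfloor$. Lemma A.2 gives $\mathcal R_p\ge cK^{1/p}b^{1/p}\alpha$ whenever
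$$b\alpha\le1/4,\qquad\alpha^2\le cg\ln(Q+1)/n.$$
There are three cases.

1. If $n\ge m^2$, take $g=1$, $b=F$ and $\alpha=c/\sqrt n$. Then $b^{1/p}\alpha\asymp m^{1/p}/\sqrt n$.

2. If $m^2/h\le n<m^2$, take $g=\min(K_0,\lceil m^2/n\rceil)$, $b=F\asymp n/m$ and $\alpha=cm/n$. Then $b^{1/p}\alpha\asymp(m/n)^{1-1/p}\ge\psi^{1-1/p}$.

3. If $n<m^2/h$, take $g=\min(K_0,h)$, $b=\min(F,\lfloor1/\psi\rfloor)$ and $\alpha=c\psi$. Here $\psi\le1$, $\zeta=m/\sqrt{hn}>1$ and $F\psi\ge c\zeta$. Hence $b\asymp1/\psi$ and $\ln(Q+1)\ge c\ln(1+\zeta^2)$. Both conditions hold, and $b^{1/p}\alpha\asymp\psi^{1-1/p}$.

Together with (16), these bounds give $\mathcal R_p\ge cK^{1/p}r_p$. ∎

### A.7. Proof of Theorem 3.6

**(a)** Theorem 3.3(b) with $I=(N/4,N]$ gives $G\succeq\frac23\Sigma$ with probability at least $1-\epsilon$. Then $\theta_p[G]\ge\theta_1[G]\ge c\rho/m$. Substitute this into Theorem 3.2.

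**(b)** For bounded $m$, the claim follows from Theorem 3.5(b). We may thus assume that $m_0=K_0d$ exceeds a large constant.

Use the three groups of Appendix A.6. Let the first consist of independent Bernoulli$(1-\rho)$ sequences, and let the other non-targets be quiet. Write $\mathsf A$ and $\mathsf B$ for the sets of coordinates of $x_t$ belonging to the first and second groups. Let $\bar x$ be the average over $\mathsf A$. Give each target the event probability
$$\pi(x)=\rho+\bar x/2.$$

*The limiting distribution.* Fix a target $k$. Its feasible perturbations lie in the convex cone
$$\mathcal C=\Big\{u:\ u_0\ge\sum_{j\notin\mathsf A\cup\{0\}}(-u_j)_+\Big\},$$
and coincide with it near $0$. Let $\mathcal I=\mathbb E[xx^\top/(\pi(1-\pi))]$ be the stationary Fisher information. It is nonsingular because $\mathcal I\succeq4\Sigma$. Write $\langle u,v\rangle_{\mathcal I}=u^\top\mathcal Iv$.

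The histories form a finite irreducible chain. Taylor's formula, the ergodic theorem and the martingale central limit theorem give
$$\mathcal L(u/\sqrt N)=\langle Z_N,u\rangle_{\mathcal I}-\tfrac12\|u\|_{\mathcal I}^2+o_P(1)$$
uniformly on bounded sets, where $Z_N\Rightarrow Z\sim\mathcal N(0,\mathcal I^{-1})$.

On $\mathcal C$, the quadratic is maximized by the $\mathcal I$-projection of $Z_N$, and it drops by at least $\eta^2/2$ at distance $\eta$ from that point. Concavity of $\mathcal L$ then gives
$$\sqrt N(\hat\beta^{\rm MLE}_{k1}-\beta_{k1})\Rightarrow\hat u,$$
where $\hat u$ is the $\mathcal I$-projection of $Z$ onto $\mathcal C$. This is the standard limit for a constrained estimate (Geyer, 1994).

*Two computations.* Since $\rho\le1/8$ and $m_0\ge4$,
$$\mathbb P[\bar x<1/4]\le(2\rho^{3/4})^{m_0}\le16\rho^3\,2^{4-m_0}.$$
The weight $1/(\pi(1-\pi))$ is at most $C$ when $\bar x\ge1/4$, and at most $C/\rho$ always. Its mean $f$ therefore lies in $[4,C]$. Moreover, the vector $v$ defined by $v^\top x=1-\bar x/(1-\rho)$ satisfies
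$$\|v\|_{\mathcal I}^2\le C\rho/m.$$

For $j\in\mathsf B$, define $g_j$ by $g_j^\top x=x_j-\rho$. The coordinate $x_j$ is independent of all the others. Hence, for every $u$,
$$\langle u,g_j\rangle_{\mathcal I}=\sigma^2u_j,\qquad\sigma^2=f\rho(1-\rho)\asymp\rho.$$
In particular, the variables $\sigma Z_j$, $j\in\mathsf B$, are independent standard normals.

*The bias of the birthrate.* The vector $v-g_j$ lies in $\mathcal C$, because its coordinate $0$ equals $1+\rho$ and its coordinate $j$ equals $-1$. Projection onto a cone gives $\langle Z-\hat u,v-g_j\rangle_{\mathcal I}\le0$ and $\|\hat u-Z\|_{\mathcal I}\le\|Z\|_{\mathcal I}$. Therefore
$$\sigma^2(\hat u_j-Z_j)\le\|Z\|_{\mathcal I}\|v\|_{\mathcal I}.$$

With probability at least $3/4$ we have $\|Z\|_{\mathcal I}^2\le4D$, and the right side is then at most $C_2\sigma$. On this event, $\hat u\in\mathcal C$ implies
$$\sigma\hat u_0\ge\sum_{j\in\mathsf B}(-\sigma Z_j-C_2)_+.$$
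The summands are independent and identically distributed, with a positive constant mean and bounded variance. For large $m_0$, Chebyshev's inequality shows that their sum is at least $cm$ with probability at least $3/4$. Hence $\mathbb E|\hat u_0|\ge cm/\sqrt\rho$.

Finally,
$$\|\hat\beta^{\rm MLE}-\beta\|_p\ge K_0^{1/p-1}\sum_{k\text{ target}}|\hat\beta^{\rm MLE}_k(1)-\beta_k(1)|.$$
Take expectations and apply Fatou's lemma for convergence in distribution to each term. ∎
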